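# Autocorrelation Sets the Exponent of Spectral Bias in Regularized Two-Layer KANs on Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov–Arnold networks (KANs) with a hidden layer have been observed to lose high frequencies as their lagged inputs become more autocorrelated. The available explanation is an approximate Hessian calculation for one layer. We determine the training time of a two-layer KAN of any finite width, for population gradient flow with Gaussian inputs, standardized linear residual terms and splines initialized at zero. Suppose that the grid is fine, the outer edges carry a small penalty and the inner splines a large one. Then a sinusoid of frequency $\omega$ in a linear filter of the window is learned in time $e^{\omega^2D}$, up to polynomial factors. Here $D$ is the share of the filter's variance that the best initial hidden unit leaves unexplained. For generic initial weights and filters that are not coordinate axes, the lower bound holds at high frequency for all positive penalties. For long windows, cosine filters and a continuous positive spectral density, $D$ solves a Shannon-type capacity equation. Autocorrelation therefore changes the exponent of the training time. The discrete cosine transform (DCT) restores exactly the white-noise exponent, which remains positive.

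## I. Introduction

Time series forecasting (TSF) predicts from a window of past observations, whose entries are usually strongly correlated. KANs [1] are attractive for this task partly because they are expected to learn all frequencies at similar speeds. That expectation rests on a theorem of Wang, Siegel, Liu and Hou [2]: for one layer and independent uniform inputs, the effective condition number of the Hessian does not grow with the grid.

Zeng, Wang and Wang [3] questioned this picture for TSF. They trained two-layer KANs on sinusoids of linear filters of an autoregressive window. The high-frequency error grew with the autocorrelation, and DCT preprocessing removed most of it. To explain this, they showed under a closure approximation that the single-layer Hessian inherits the conditioning of the autocorrelation matrix.

That explanation leaves the observed phenomenon open. A single layer is additive in the lags, so it cannot represent these targets, and a condition number does not say which frequencies are slow. One wants to know how long a KAN with a hidden layer needs to learn a given frequency, and how autocorrelation changes that time.

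In this paper we answer both questions for Gaussian series and the regularized network of Section III-A. The width is finite, the hidden directions move, and all parameters follow one gradient flow. The contributions are as follows.

- **Training time.** With a fine grid and strongly penalized inner splines, the flow fits every sufficiently smooth function of one filter. Up to polynomial factors, the time is the reciprocal of the target variance explained by the best initial unit (Theorem 1).
- **Robustness of the bias.** For generic initial weights and filters that are not coordinate axes, the lower bound for high-frequency sinusoids holds for all positive penalties. The time remains exponential in $\omega^2$ with no penalty at all (Theorem 2).
- **Dependence on autocorrelation.** For long windows and cosine filters, we compute the exponent from the spectral density (Theorem 3). For AR(1) series it increases strictly with the autocorrelation along the hard direction of [3], and decreases along the easy one. The DCT cancels this dependence exactly (Corollary 1).

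## II. Background

### A. KANs

A two-layer KAN of width $n$ computes $\sum_{q=1}^n g_q\big(\sum_{j=1}^p\varphi_{qj}(x_j)\big)$. Each edge function is trainable, typically as a residual term plus a combination of B-splines. The original method also adapts the grids to the hidden activations and penalizes the size of the edge outputs [1]. With linear inner edges, the model is projection pursuit regression [4].

### B. Spectral Bias

Most theory of spectral bias concerns fixed kernels. Basri et al. [5] and Velikanov and Yarotsky [6] treat non-uniform input densities in that regime. For additive models with Gaussian inputs, Guo and Zhang [7] proved that the extreme nonlinear correlations equal the linear ones.

For learned features, Shamir [8] showed that gradients carry exponentially little information about periodic ridge targets. Ben Arous, Gheissari and Jagannath [9] related the learning time of one neuron to its initial overlap with the target, and [10], [11] study anisotropic inputs. Bietti and coauthors learn an unknown link with one shared direction [12], or with an infinitely faster outer layer [13]. We know of no earlier two-sided law for arbitrary finite width with separate directions and separately learned activations.

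Three ideas used below have precedents. The Hermite calculus of ridge functions appears in [14]. Weight decay is known to pull first-layer weights toward the target subspace [15]. The proof of Theorem 3 is a random-coding argument with a mismatched codebook, as in [16].

## III. Spectral Bias of Two-Layer KANs in Time Series Forecasting

### A. Problem Setup and Notation

Let the window be $X\sim N(0,R)$, where $R$ is a positive definite $p\times p$ correlation matrix with condition number $\kappa$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Gaussian $L^2$ norms. Let $H_\ell$ be the orthonormal Hermite polynomials.

For a unit vector $\xi$, the target is
$$f=\phi(V),\qquad V=\frac{\xi^\top X}{\sqrt{\xi^\top R\xi}},\qquad \phi=\sum_{\ell\ge1}\phi_\ell H_\ell,\qquad \|\phi\|=1 .$$
We assume $M^2:=\sum_\ell\ell^2\phi_\ell^2<\infty$ and put $\Psi(s)=\sum_\ell\phi_\ell^2s^\ell$. A Gaussian variable with squared correlation $s$ with $V$ explains the share $\Psi(s)$ of the variance of $f$.

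The *sinusoidal target* is $\phi(z)\propto\sin(\omega z)$ with $\omega\ge1$. It has $\phi_\ell^2=\omega^{2\ell}/(\ell!\sinh\omega^2)$ for odd $\ell$, so
$$\Psi(s)=\frac{\sinh(\omega^2s)}{\sinh\omega^2},\qquad s\,e^{-\omega^2(1-s)}\le\Psi(s)\le e^{-\omega^2(1-s)},\qquad \omega^2\le M\le2\omega^2. \tag{1}$$

For an integer $G\ge10$, let $B_i$ be the cubic B-splines with knots $\mathbb Z/G$ and support in $[-G,G]$. The network is
$$F=\sum_{q=1}^ng_q(U_q+\Delta_q),$$
$$U_q=\frac{w_q^\top X}{\sqrt{w_q^\top Rw_q}},\qquad \Delta_q=\sum_{j,i}a_{qji}B_i(X_j),\qquad g_q=\sum_ic_{qi}\frac{B_i}{\|B_i\|}.$$
Thus each inner edge is a linear residual term plus a spline, and the linear part of each hidden unit is standardized. The parameters $(w,c,a)$ follow the gradient flow of
$$L=\frac12\|F-f\|^2+\frac\lambda2\sum_q\|g_q\|^2+\frac\Lambda2|a|^2,$$
starting from $c=0$, $a=0$ and unit vectors $w_q(0)$. Independent centered label noise would only add a constant to $L$.

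Fix $\varepsilon\in(0,1/2]$. The *training time* and the *initial distortion* are
$$T=\inf\{t:\|F_t-f\|^2\le\varepsilon\},\qquad D=1-\max_q\operatorname{Corr}(U_q,V)^2\Big|_{t=0}.$$
We assume $D<1$, which holds almost surely for uniformly random initial weights.

### B. Training Time

**Theorem 1 (Two-sided law).** *There is an absolute constant $C_0$ with the following property. Let $0<2\lambda\le\varepsilon$ and*
$$K=\max\{n,\,p,\,\kappa,\,M,\,1/\lambda,\,1/(1-D)\}.$$
*If $G\ge K^{C_0}$ and $\Lambda\ge G^6$, then*
$$\frac{K^{-C_0}}{\Psi(1-D)}\le 1+T\le\frac{G^5}{\Psi(1-D)}.$$
*In particular, for the sinusoidal target,*
$$\log(1+T)=\omega^2D+O(\log G)$$
*with an absolute implied constant.*

*Proof.* See Appendices A and B. $\square$

The grid parameter may be taken polynomial in $K$, and the lower bound is unaffected by further refinement. The proof also covers $a\equiv0$.

The upper bound is a global convergence statement for a nonconvex problem. Its key step is to apply the Ornstein–Uhlenbeck semigroup to the network in the directions orthogonal to the target. This maps each ridge function to another ridge function, fixes the target and lowers the penalty. It therefore supplies a descent direction however the units interact.

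The large value of $\Lambda$ keeps the inner edges nearly linear. The next result shows that the slowness does not depend on this.

**Theorem 2 (Arbitrary penalties).** *Fix $n$, $p\ge3$, $R$, $\xi$, $w(0)$ and $\lambda,\Lambda\ge0$. Suppose that $\xi$, $w_q(0)$ and the coordinate vector $e_j$ are linearly independent for all $q,j$. Take the sinusoidal target with $\omega\to\infty$, and any grids with $\log G=o(\omega^2)$.*

1. *If $\lambda,\Lambda>0$, there is $c_0>0$ such that $T\ge c_0\,\omega^{-4}e^{\omega^2D}$ for all large $\omega$.*
2. *In all cases, including $\lambda=\Lambda=0$,*
$$\liminf_{\omega\to\infty}\frac{\log T}{\omega^2}\ge\frac{D_1}4,\qquad D_1:=\min_{q,j}\operatorname{Var}(V\mid U_q,X_j)\Big|_{t=0}>0 .$$

*Proof.* See Appendix C. $\square$

For uniformly random initial weights, the independence hypothesis holds almost surely unless $\xi$ is a coordinate direction.

### C. The Exponent Under Temporal Autocorrelation

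Let $X$ now be a window of a stationary Gaussian series with mean zero, variance one and a continuous positive spectral density $S$:
$$R_{jk}=\frac1{2\pi}\int_{-\pi}^{\pi}S(\varphi)e^{\mathrm i(j-k)\varphi}\,d\varphi .$$
Its innovation variance is $\sigma^2=\exp\big(\frac1{2\pi}\int_{-\pi}^\pi\log S\big)$. The orthonormal DCT vectors are $d_j(i)\propto\cos\big(\pi j(i-\frac12)/p\big)$ for $0\le j<p$.

We take $\xi=d_j$ with $\pi j/p\to\theta$ as $p\to\infty$. Thus $\theta$ is the temporal frequency of the filter, while $\omega$ is the frequency of the target function. The initial weights are independent and uniform on the unit sphere.

**Theorem 3 (Capacity equation).** *Let $p,n\to\infty$ with $\log n=O(p)$. Then $p\,J_\theta(D)/\log n\to1$ in probability, where*
$$J_\theta(D)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{1-D}{D}\,\frac{S(\varphi)}{S(\theta)}\Big)d\varphi .$$
*If the network instead receives the standardized DCT coefficients of $X$, the same holds with $S$ replaced by $1$.*

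*Proof.* See Appendix D. $\square$

For subexponential widths, this gives $1-D\sim2S(\theta)\log n/p$. For exponential widths it gives the following.

**Corollary 1.** *In the setting of Theorem 3, let $p^{-1}\log n\to r\in(0,\infty)$. Take the sinusoidal target with $\omega^2/p\to\infty$, and assume the hypotheses of Theorem 1 with $\log G=o(\omega^2)$. Then $\omega^{-2}\log T\to D_\theta$ in probability, where $D_\theta\in(0,1)$ solves $J_\theta(D_\theta)=r$. Moreover:*

1. *For white noise, and for every such series after standardized DCT preprocessing, the exponent is $e^{-2r}$.*
2. *If $S$ is not constant, then $D_\theta>e^{-2r}$ when $S(\theta)\le\sigma^2$, and $D_\theta<e^{-2r}$ when $S(\theta)\ge1$.*
3. *As $r\to\infty$, $D_\theta/e^{-2r}\to\sigma^2/S(\theta)$.*
4. *For an AR(1) series with coefficient $\rho\in[0,1)$,*
$$\frac{D_\theta}{1-D_\theta}=\frac{1-2\rho\cos\theta+\rho^2}{(e^{2r}-1)(1-\rho^2e^{-2r})}.$$
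*This increases strictly with $\rho$ for $\theta\in[\pi/2,\pi]$ and decreases strictly for $\theta=0$.*

*Proof.* See Appendix D. $\square$

There is also a formula for short windows.

**Proposition 1.** *Fix $p\ge2$, $R$ and any unit vector $\xi$, with initial weights as above. Put $\chi=(\det R)^{1/2}(\xi^\top R\xi)^{-p/2}$. There is $c_p>0$, depending only on $p$, such that for every $x>0$,*
$$\lim_{n\to\infty}\mathbb P\big(n^{2/(p-1)}D>x\big)=\exp\big(-c_p\,x^{(p-1)/2}/\chi\big).$$

*Proof.* See Appendix D. $\square$

In this limit, a network of width $n$ has the distortion of a network of width $n/\chi$ on white noise.

### D. Discussion

The outer spline basis has a uniformly well-conditioned Gram matrix (Lemma 1), so the bias does not come from individual edges. It comes from the hidden directions. A unit whose direction is slightly wrong sees a sinusoid averaged almost to zero. Autocorrelation concentrates the initial units near the energetic temporal frequencies, which raises the distortion at the weak ones.

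Once $D$ is given, the condition number $\kappa$ affects only polynomial factors. The exponent depends on the whole spectral density and on the filter. At large $r$, autocorrelation acts as a change of target frequency from $\omega$ to $\omega\sigma/\sqrt{S(\theta)}$.

## IV. Relation to the Reported Experiments

The experiments of [3] use Adam, radial basis functions, finite samples and a target with two directions. The comparison below is therefore qualitative.

### A. Autocorrelation Separates Easy and Hard Directions

For $p=3N$, the directions in [3] repeat the patterns $(1,1,1)$ and $(1,-2,1)$. They are proportional to $d_0$ and $d_{2N}$, so they correspond to $\theta=0$ and $\theta=2\pi/3$. Corollary 1(4) shows that their exponents move in opposite directions as $\rho$ grows.

For the hard direction with $p=3$, we have $\det R=(1-\rho^2)^2$ and $\xi^\top R\xi=(1-\rho)(3-\rho)/3$. Hence
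$$\chi^2=\frac{27(1+\rho)^2}{(1-\rho)(3-\rho)^3},$$
which increases with $\rho$. At $\rho=0.8$, the large-width distortion is scaled by $\chi\approx6.4$.

### B. The DCT Has Two Distinct Effects

The first effect is decorrelation, which returns the exponent to $e^{-2r}$. The second is alignment. Both directions in [3] are DCT vectors, so the transformed target is additive in the inputs.

Alignment can remove the exponential cost altogether. Train a single-layer KAN with our outer basis on the standardized DCT coefficients, from zero and without penalty. Its loss $\mathcal L$ is convex, so $\mathcal L(c_t)\le\mathcal L(\tilde c)+|\tilde c|^2/(2t)$ for every $\tilde c$. If $\xi$ is a DCT vector and $G^2\ge M$, Lemma 1 then bounds the error by $C(M^2G^{-4}+t^{-1})$. On a fine grid, the time needed is independent of $\omega$.

The experiments of [3] thus combine the two effects. Ni et al. [17] report a similar empirical advantage of KANs on coordinate-aligned targets.

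## V. Conclusion

For regularized two-layer KANs on Gaussian series, we determined the training time up to polynomial factors and expressed its exponent through the spectral density. In this model, autocorrelation increases spectral bias along weak temporal frequencies and reduces it along strong ones. The DCT removes this dependence but leaves the bias that is present for white noise.

The upper bound is proved only for strongly penalized inner splines. A matching upper bound for weak penalties remains open, as do non-Gaussian series, stochastic training and targets with several directions.

## Appendix A. Spline Estimates and a Descent Direction

### A. Spline Estimates

Let $\mathcal B$ be the span of the $B_i$. For $\psi=\sum_\ell\psi_\ell H_\ell$, put
$$\|\psi\|_*^2=\sum_\ell(1+\ell)^2\psi_\ell^2,\qquad \|\psi\|_{H^1}=\|\psi\|+\|\psi'\|.$$
For $n$-tuples of functions, $\|\cdot\|$ and $\|\cdot\|_*$ denote the root sum of squares.

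**Lemma 1.** *The following hold with an absolute constant $C$.*

*(a) If $g=\sum_ic_iB_i/\|B_i\|$, then $|c|/C\le\|g\|\le C|c|$.*

*(b) If $g\in\mathcal B$ and $k\in\{0,1,2\}$, then $\big\|\sup_{|y|\le1/G}|g^{(k)}(\cdot+y)|\big\|\le CG^k\|g\|$.*

*(c) If $\|\psi\|_*<\infty$, there is $\tilde\psi\in\mathcal B$ with $\|(\psi-\tilde\psi)^{(k)}\|\le CG^{k-2}\|\psi\|_*$ for $k=0,1$.*

*Proof.* On any interval of length $10/G$ inside $[-G-1,G+1]$, the Gaussian density varies by a bounded factor. Local unweighted estimates can therefore be summed with the Gaussian weight. Parts (a) and (b) follow from the local linear independence of B-splines [18], their bounded overlap, and scaling.

For (c), note that multiplication by $z$ and differentiation shift Hermite coefficients with weights $O(\sqrt{\ell+1})$. Hence $\|z^2\psi\|+\|z\psi'\|+\|\psi''\|\le C\|\psi\|_*$. Let $\psi_0(z)=\psi(z)\vartheta(z/G)$, where $\vartheta$ is a fixed smooth cutoff that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. Then $\psi-\psi_0$ satisfies the stated bounds, and $\|\psi_0''\|\le C\|\psi\|_*$.

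Take $\tilde\psi=\sum_i\psi_0(t_i)B_i$, where $t_i$ is the center of $B_i$. This operator is local and reproduces affine functions. Taylor's formula on each knot interval gives $\|(\psi_0-\tilde\psi)^{(k)}\|\le CG^{k-2}\|\psi_0''\|$. $\square$

### B. The Problem with Linear Inner Edges

Put $Z=R^{-1/2}X$. Then $U_q=u_q\cdot Z$ and $V=v\cdot Z$ for unit vectors $u_q\propto R^{1/2}w_q$ and $v\propto R^{1/2}\xi$. Define
$$m_q=u_q\cdot v,\qquad s=\max_qm_q^2,\qquad\beta=\sqrt{\Psi(s)}\le1 .$$
Since $\ell^2$ increases and $s^\ell$ decreases in $\ell$, Chebyshev's association inequality gives the first bound below. The other two follow from Cauchy–Schwarz and the convexity of $\Psi$:
$$\sum_\ell\ell^2\phi_\ell^2s^\ell\le M^2\Psi(s),\qquad s\Psi'(s)\le M\Psi(s),\qquad1-\Psi(s)\le M(1-s).\tag{2}$$

For arbitrary square-integrable $g_q=\sum_\ell g_{q\ell}H_\ell$, let $F_0=\sum_qg_q(U_q)$ and $L_0(w,g)=\frac12\|F_0-f\|^2+\frac\lambda2\|g\|^2$. The identity $\mathbb E\,H_\ell(u\cdot Z)H_k(u'\cdot Z)=\delta_{\ell k}(u\cdot u')^\ell$ gives
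$$\|F_0-f\|^2=\sum_{\ell\ge0}\Big|\sum_qg_{q\ell}u_q^{\otimes\ell}-\phi_\ell v^{\otimes\ell}\Big|^2.\tag{3}$$
Thus $L_0=\frac12-\langle b,g\rangle+\frac12\langle g,\mathcal Hg\rangle$, where $b_{q\ell}=\phi_\ell m_q^\ell$ and $\beta\le\|b\|\le\sqrt n\beta$. The operator $\mathcal H$ acts on each degree separately, and $\lambda\preceq\mathcal H\preceq n+\lambda$.

For $0<\lambda\le1$, let $g^*=\mathcal H^{-1}b$ be the minimizer. It has no degree-zero part, and
$$\frac\beta{2n}\le\|g^*\|\le\|g^*\|_*\le\frac{2M\sqrt n\,\beta}\lambda,\qquad L_0(w,g^*)\le\frac12-\frac{1-\lambda}2\beta^2.\tag{4}$$
The bound on $\|g^*\|_*$ uses (2). The last bound comes from taking $g_q=b_q$ on the best unit and zero on the others.

### C. The Descent Direction

Set
$$\dot u_q=m_q(v-m_qu_q),\qquad\dot w_q=|R^{1/2}w_q|\,R^{-1/2}\dot u_q .$$
Then $\dot u_q\perp u_q$ and $|\dot u_q|\le1$, and $|\dot w_q|\le\sqrt\kappa$ when $|w_q|=1$. Let $\partial$ denote differentiation in $w$ along $\dot w$, with the other parameters fixed. We have $\partial u_q=\dot u_q$ and $\partial m_q=m_q(1-m_q^2)$.

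**Lemma 2.** *For $0<\lambda\le1$,*
$$\partial L_0(w,g^*)\le-\frac{\lambda(1-s)\beta^2}{4n^2}.\tag{5}$$
*Moreover, for all $g,\bar g$ with finite $H^1$ norm,*
$$|\partial L_0(w,g)-\partial L_0(w,\bar g)|\le\big(n\|g\|_{H^1}+n\|\bar g\|_{H^1}+\sqrt nM\beta\big)\|g-\bar g\|_{H^1}.\tag{6}$$

*Proof.* For $\tau\ge0$, define
$$A_\tau=vv^\top+e^{-\tau}(I-vv^\top),\qquad\alpha_q=|A_\tau u_q|,\qquad u_q^\tau=A_\tau u_q/\alpha_q,\qquad g_{q\ell}^\tau=\alpha_q^\ell g_{q\ell}^* .$$
At $\tau=0$, the derivative of $u_q^\tau$ is $\dot u_q$, and that of $\alpha_q$ is $-(1-m_q^2)$.

Since $A_\tau v=v$, this path multiplies the $\ell$-th tensor in (3) by the contraction $A_\tau^{\otimes\ell}$. So the squared error does not increase. The penalty has right derivative
$$-\lambda\sum_{q,\ell}\ell(1-m_q^2)(g_{q\ell}^*)^2\le-\lambda(1-s)\|g^*\|^2 .$$

Next, $\|g^\tau-g^*\|\le\tau\|g^*\|_*$. The $g$-gradient of $L_0$ at $(u^\tau,g^*)$ tends to zero as $\tau\to0$, by dominated convergence and the optimality of $g^*$. Replacing $g^\tau$ by $g^*$ therefore changes $L_0$ by $o(\tau)$. Together with (4), this proves (5).

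For (6), write $\partial L_0=\langle F_0,\partial F_0\rangle-\partial\langle f,F_0\rangle$. Here $\partial F_0=\sum_qg_q'(U_q)\,\dot u_q\cdot Z$, and $\dot u_q\cdot Z$ is independent of $U_q$. Hence $\|F_0\|\le\sqrt n\|g\|$ and $\|\partial F_0\|\le\sqrt n\|g'\|$. By (2),
$$|\partial\langle f,F_0\rangle|=\Big|\sum_{q,\ell}\ell\phi_\ell m_q^\ell(1-m_q^2)g_{q\ell}\Big|\le\sqrt nM\beta\|g\| .$$
The first term of $\partial L_0$ is quadratic in $g$ and the second is linear, so (6) follows. $\square$

## Appendix B. Proof of Theorem 1

The gradient of $L$ is locally Lipschitz. Since $L$ is invariant under positive rescaling of each $w_q$, the flow preserves $|w_q|=1$. Put $\Gamma=\frac12-L$. Then $\Gamma(0)=0$ and $\dot\Gamma=|\nabla L|^2$. By Cauchy–Schwarz, the length $\varrho(t)$ of the path satisfies
$$\varrho(t)^2\le t\,\Gamma(t).\tag{7}$$
In particular, the flow exists for all time.

Let $\beta_0=\sqrt{\Psi(1-D)}$ and $\delta=\sqrt{1-D}/(2M\sqrt\kappa)$. Let $t_1\le\infty$ be the time at which $\varrho$ reaches $\delta$. Each $m_q$ changes by at most $\sqrt\kappa\,\varrho$, so up to time $t_1$ the relative change of $\sqrt s$ is at most $1/(2M)$. The middle bound in (2) gives
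$$\beta_0/2\le\beta(t)\le2\beta_0\qquad(t\le t_1).\tag{8}$$
These facts hold for all $\lambda,\Lambda\ge0$.

In the rest of this appendix, $A\lesssim B$ means $A\le K^CB$ for an absolute constant $C$. Finitely many such constants occur, and $C_0$ is chosen large in terms of them.

### A. Estimates Along the Flow

Write $L=L_0+Q+\frac\Lambda2|a|^2$, where $Q=\frac12\|F-f\|^2-\frac12\|F_0-f\|^2$. Since $L\le\frac12$, we have $\|F-f\|\le1$, $\|g\|\lesssim1$ and $|a|\le G^{-3}$. The B-splines are nonnegative with sum at most one, so $|\Delta_q|\le\sqrt p\,|a|\le1/G$.

Lemma 1(b), the mean value theorem and the independence of $\dot u_q\cdot Z$ from $U_q$ give
$$\|F-F_0\|\lesssim G|a|\|g\|,\qquad\|\partial F_0\|\lesssim G\|g\|,\qquad\|\partial(F-F_0)\|\lesssim G^2|a|\|g\| .$$
The first is an operator bound for the linear map $g\mapsto F-F_0$ on $\mathcal B^n$. Likewise, the derivative of $F$ in $a$ has norm $\lesssim G\|g\|$. Every directional derivative of $Q$ has the form $\langle F-F_0,F_0'\rangle+\langle F-f,F'-F_0'\rangle$. Consequently,
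$$|Q|\lesssim G|a|\|g\|,\qquad|\nabla_cQ|\lesssim G|a|,\qquad|\partial Q|\lesssim G^2|a|\|g\|,\qquad|\nabla_aQ|\lesssim G\|g\| .\tag{9}$$

Since $\Lambda\ge G^6$, we have $|Q|\le\frac\lambda4\|g\|^2+\frac\Lambda4|a|^2$. Therefore
$$0\le\Gamma\le\sqrt n\,\beta\|g\|-\frac\lambda4\|g\|^2-\frac\Lambda4|a|^2.\tag{10}$$
Using $1-\|F-f\|^2=2\Gamma+\lambda\|g\|^2+\Lambda|a|^2$, we deduce
$$\|g\|\le\frac{4\sqrt n\beta}\lambda,\qquad\Gamma+\frac\Lambda4|a|^2\le\frac{n\beta^2}\lambda,\qquad1-\|F-f\|^2\le\frac{20n\beta^2}\lambda.\tag{11}$$
Thus $|a|\lesssim G^{-3}\beta$, and (9) becomes
$$|Q|\lesssim G^{-2}\beta^2,\qquad|\nabla_cQ|\lesssim G^{-2}\beta,\qquad|\partial Q|\lesssim G^{-1}\beta^2,\qquad|\nabla_aQ|\lesssim G\beta.\tag{12}$$

### B. Lower Bound

We may assume $T<\infty$. If $T\ge t_1$, then (7), (8) and (11) give $\delta^2\lesssim T\beta_0^2$. If $T<t_1$, then (8) and the last bound in (11), taken at time $T$, give $\frac12\lesssim\beta_0^2$. Since $\delta\gtrsim1$, both cases yield $(1+T)\beta_0^2\gtrsim1$.

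### C. Upper Bound

*Step 1: a small gradient forces nearly optimal outer functions.* By Lemma 1(c) and (4), choose $\tilde g\in\mathcal B^n$ with
$$\|\tilde g-g^*\|\lesssim G^{-2}\beta,\qquad\|\tilde g-g^*\|_{H^1}\lesssim G^{-1}\beta .$$
We have
$$\lambda\|g-\tilde g\|^2\le\langle\mathcal H(g-g^*),g-\tilde g\rangle+\langle\mathcal H(g^*-\tilde g),g-\tilde g\rangle .$$
The first term is the derivative of $L_0$ along an element of $\mathcal B^n$. By Lemma 1(a), it is at most $C|\nabla_cL_0|\,\|g-\tilde g\|$. With (12), this gives
$$\|g-\tilde g\|\lesssim|\nabla L|+G^{-2}\beta.\tag{13}$$

It follows that $L_0(w,g)-L_0(w,g^*)\lesssim|\nabla L|^2+G^{-4}\beta^2$. The identity $\Lambda a=\nabla_aL-\nabla_aQ$ gives the same bound for $\Lambda|a|^2$. By (4) and (12),
$$\Gamma\ge\frac{1-\lambda}2\beta^2-K^C\big(|\nabla L|^2+G^{-2}\beta^2\big).\tag{14}$$

*Step 2: $\Gamma(1)\gtrsim\beta_0^2$.* If $t_1\le1$, then (7) gives $\Gamma(1)\ge\delta^2\gtrsim1$. Otherwise, choose $t\in[0,1]$ with $|\nabla L(t)|^2\le\Gamma(1)$. Apply (14) at that time, using (8), $\Gamma(t)\le\Gamma(1)$ and $\lambda\le\frac14$. The term $K^CG^{-2}\beta^2$ is at most $\beta^2/8$, and the claim follows.

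*Step 3: whenever $L\ge\lambda$,*
$$|\nabla L|\ge G^{-2}\beta^2.\tag{15}$$
Suppose that (15) fails, so that in particular $\beta>0$. By (13) and Lemma 1(b), $\|g-g^*\|_{H^1}\lesssim\beta/G$. Also $|\partial L|\le\sqrt{n\kappa}\,|\nabla L|$. Hence (4), (6) and (12) give
$$|\partial L_0(w,g^*)|\le|\partial L|+|\partial Q|+|\partial L_0(w,g)-\partial L_0(w,g^*)|\lesssim\beta^2/G .$$
Comparison with (5) yields $1-s\lesssim1/G$, and then $1-\beta^2\lesssim1/G$ by (2). Now (14) gives $L\le\lambda/2+K^C/G<\lambda$, a contradiction.

*Step 4: integration.* While $L\ge\lambda$, (11) and (15) give $\dot\Gamma\gtrsim G^{-4}\Gamma^2$. So for $t\ge1$, the positive quantity $1/\Gamma$ decreases at rate at least $K^{-C}G^{-4}$. By Step 2, $L\le\lambda$ from time $1+K^CG^4\beta_0^{-2}$ onward. From then on, $\|F-f\|^2\le2\lambda\le\varepsilon$.

Thus $(1+T)\beta_0^2\le G^5$. The statement for sinusoids follows from (1). $\square$

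## Appendix C. Proof of Theorem 2

Constants $C$ may now depend on the fixed quantities, but not on $\omega$ or $G$. The independence hypothesis implies $D\ge D_1>0$. It also makes $\operatorname{Var}(V\mid U_q,X_j)$ continuous in $w$ near $w(0)$.

Fix $D'\in(0,D_1)$ and a neighborhood $\mathcal N$ of $w(0)$ on which all these variances are at least $D'$. Put $\zeta=e^{-\omega^2D'/2}$. On $\mathcal N$, Gaussian conditioning gives $\|\mathbb E[f\mid U_q,X_j]\|\le2\zeta$, and hence also $\beta\le2\zeta$.

Suppose that $w\in\mathcal N$ and $\sqrt p\,|a|\le1/G$. By Taylor's formula and Lemma 1(b),
$$F-F_0=\sum_{q,j}g_q'(U_q)\sum_ia_{qji}B_i(X_j)+\text{remainder},$$
where the remainder has norm at most $CG^2|a|^2\|g\|$. The $(q,j)$ term is a function of $(U_q,X_j)$ with norm at most $CG|a|\|g\|$. Therefore
$$\Gamma+\frac\lambda2\|g\|^2+\frac\Lambda2|a|^2\le\langle f,F\rangle\le\sqrt n\,\beta\|g\|+C\|g\||a|\big(G\zeta+G^2|a|\big).\tag{16}$$

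*Part 1.* We have $G\zeta\to0$. So there is a fixed $\eta>0$ such that, for large $\omega$ and $|a|\le\eta G^{-2}$, the last term in (16) is at most $\frac12\sqrt{\lambda\Lambda}\,\|g\||a|$. Then (10) and (11) hold.

For large $\omega$ and $t\le t_1$, we have $w\in\mathcal N$, because $\delta$ is of order $\omega^{-2}$. As long as also $|a|\le\eta G^{-2}$, (1), (8) and (11) give
$$|a|\le Ce^{-\omega^2D/2}=o(G^{-2}).$$
By continuity, (11) therefore holds for all $t\le t_1$. On this interval $\|F-f\|^2\ge1-o(1)$. Hence, by (7),
$$T\ge t_1\ge\frac{\delta^2}{C\beta_0^2}\ge c_0\,\omega^{-4}e^{\omega^2D}.$$

*Part 2.* Let $t_2$ be the time at which $\varrho$ reaches $\sqrt\zeta/G$. Until then, (16) applies with $\|g\|\le C\varrho$ and $|a|\le\varrho$. It gives $\Gamma\le\langle f,F\rangle\le C\zeta\varrho$.

In particular $\|F-f\|^2\ge1-o(1)$ up to time $t_2$, so $T\ge t_2$. By (7), $t_2\ge1/(CG\sqrt\zeta)$. Take logarithms, let $\omega\to\infty$, and then let $D'\uparrow D_1$. $\square$

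## Appendix D. The Initial Distortion

### A. Proof of Theorem 3

*Step 1: the DCT vectors are approximate eigenvectors.* We claim that
$$\max_j|Rd_j-S(\pi j/p)d_j|\to0.\tag{17}$$
If $S$ is a trigonometric polynomial of degree $N$, this vector vanishes outside $2N$ boundary entries, each of size $O(p^{-1/2})$. The general case follows by uniform approximation, because the norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol.

By (17) and the Hoffman–Wielandt inequality, the eigenvalue distribution of $R$ converges to the law $\nu$ of $S(\varphi)$ for uniform $\varphi$. This is Szegő's theorem. Moreover, the eigenvalues stay in a compact subset of $(0,\infty)$, and $|R\xi-\mu\xi|\to0$ with $\mu=S(\theta)$.

After the standardized DCT, the target direction is a coordinate vector. By (17), the new correlation matrix satisfies $\max_j|\tilde Re_j-e_j|\to0$. The same three properties then hold with $\nu=\delta_1$ and $\mu=1$. The remaining steps use only these properties.

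*Step 2: one unit.* Define
$$I(\gamma)=\frac12\int\log(1+\gamma x/\mu)\,d\nu(x).$$
This function is concave and increases from $0$ to $\infty$.

An initial direction has the form $u=y/|y|$ with $y\sim N(0,R)$. Let $y_1=v\cdot y$ and $\mu_1=v^\top Rv$. We have $|Rv-\mu v|\to0$, so $\mu_1\to\mu$. Gaussian regression gives
$$y-y_1v=y_1(Rv/\mu_1-v)+y',\qquad y'\sim N(0,R'),\qquad R'=R-Rvv^\top R/\mu_1,$$
with $y'$ independent of $y_1$. Thus $m=u\cdot v$ satisfies
$$\sqrt{(1-m^2)/m^2}=|y'|/|y_1|+o(1),\tag{18}$$
where the error is bounded deterministically.

For every $\eta>0$, a standard normal variable $W$ satisfies
$$c_\eta e^{-(1+\eta)x^2/2}\le\mathbb P(|W|\ge x)\le e^{-x^2/2}\qquad(x\ge0).$$
Conditioning on $y'$ gives
$$c_\eta\det\big(I_p+(1+\eta)\gamma R'/\mu_1\big)^{-1/2}\le\mathbb P\big(y_1^2\ge\gamma|y'|^2\big)\le\det\big(I_p+\gamma R'/\mu_1\big)^{-1/2}.$$

The eigenvalues of $R'$ interlace those of $R$. The functions $x\mapsto\gamma^{-1}\log(1+\gamma x)$ are equicontinuous on $[0,\infty)$. Hence $\frac12\log\det(I_p+\gamma R'/\mu_1)=pI(\gamma)(1+o(1))$, uniformly for bounded $\gamma>0$. Using (18) and the concavity of $I$, and letting $\eta\downarrow0$, we obtain
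$$-\log\mathbb P\Big(\frac{m^2}{1-m^2}\ge\gamma_p\Big)\sim pI(\gamma_p)\tag{19}$$
whenever $\gamma_p$ is bounded and $pI(\gamma_p)\to\infty$.

*Step 3: the best of $n$ units.* For $\eta\in(0,1)$, define $\gamma^\pm$ by $pI(\gamma^\pm)=(1\pm\eta)\log n$. Both sequences are bounded. By (19), the expected number of units that reach $\gamma^+$ tends to zero, and the expected number that reach $\gamma^-$ tends to infinity.

The units are independent, so $\gamma^-\le(1-D)/D\le\gamma^+$ with probability tending to one. Since $J_\theta(D)=I((1-D)/D)$, the theorem follows. $\square$

### B. Proof of Corollary 1

The function $J_\theta$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. So $D\to D_\theta$ in probability, and Theorem 1 gives the limit of $\omega^{-2}\log T$. For $S\equiv1$ we have $J_\theta(D)=\frac12\log(1/D)$, which proves Part 1.

For Part 2, put $\gamma_0=e^{2r}-1$. Apply Jensen's inequality to $\log(1+\gamma_0x)$, which is strictly convex in $\log x$ and strictly concave in $x$. This gives
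$$\log\Big(1+\frac{\gamma_0\sigma^2}{S(\theta)}\Big)<2J_\theta(e^{-2r})<\log\Big(1+\frac{\gamma_0}{S(\theta)}\Big).$$
Compare both sides with $2r=\log(1+\gamma_0)$.

Part 3 follows from $2J_\theta(D)=\log\big(\sigma^2/(D\,S(\theta))\big)+o(1)$ as $D\to0$.

For Part 4, write $S(\varphi)=(1-\rho^2)/P(\varphi)$ with $P(\varphi)=1-2\rho\cos\varphi+\rho^2$. For $y>\rho$,
$$\frac1{2\pi}\int_{-\pi}^\pi\log\big(y+\rho^2/y-2\rho\cos\varphi\big)d\varphi=\log y .$$
With $\gamma=(1-D_\theta)/D_\theta$, the equation $J_\theta(D_\theta)=r$ therefore becomes
$$1+\rho^2+\gamma P(\theta)=e^{2r}+\rho^2e^{-2r},$$
which is the stated formula. For $\theta\ge\pi/2$, its numerator increases with $\rho$ and its denominator decreases. For $\theta=0$, its logarithmic derivative is $-2/(1-\rho)+2\rho/(e^{2r}-\rho^2)<0$. $\square$

### C. Proof of Proposition 1

Integrating the density of $y\sim N(0,R)$ along rays shows that $u=y/|y|$ has density
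$$(\det R)^{-1/2}(u^\top R^{-1}u)^{-p/2}$$
relative to the uniform law on the sphere. At $u=\pm v$, this equals $1/\chi$.

As $x\to0$, the two caps $\{u:1-(u\cdot v)^2\le x\}$ have total uniform measure asymptotic to $c_px^{(p-1)/2}$. So one unit has distortion at most $xn^{-2/(p-1)}$ with probability asymptotic to $c_px^{(p-1)/2}/(n\chi)$. Independence of the $n$ units gives the limit. $\square$
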